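# The Size and Capacity of Depth-Two Threshold Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many gates a depth-two threshold circuit needs to compute a typical Boolean function, and how many points such a circuit can classify arbitrarily. Our constructions work modulo a small subspace of $\mathcal{R}^{2^n}$, where one threshold gate can isolate the points of a hyperplane. We show that: (1) almost every $n$-variable Boolean function has depth-two size $(1+o(1))2^n/n^2$; (2) for large $n$, every such function has depth-two size at most $18\cdot 2^n/n^2$, which improves the bound $O(2^n/n)$ and is optimal up to the constant; (3) the same bounds hold for the number of hyperplanes needed to cover a subset of the cube exactly; (4) depth-two circuits with $S$ first-level gates have Vapnik–Chervonenkis dimension $(1+o(1))\,nS\log_2 S$ when $S\to\infty$ and $\log S=o(n)$, for both Boolean and real inputs.

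## 1 Introduction

### 1.1 Background

A basic question about any class of circuits is how large its members must be to compute an arbitrary Boolean function. For threshold circuits of unrestricted depth, the work of Nechiporuk [12] and Lupanov [10] gives the asymptotic answer $2(2^n/n)^{1/2}$. In depth three, $O(2^{n/2})$ gates suffice [18].

In depth two, to our knowledge, the order of growth has not been determined. Roychowdhury, Siu, Orlitsky, and Kailath [14] showed that a threshold function of any $S$ Boolean functions is determined by its correlations with them. Hence the output gate carries only about $n$ bits of information per input, however large its weights are. It follows that almost all functions need $\Omega(2^n/n^2)$ gates, a fact that underlies the lower bounds of Kane and Williams [8]. The best upper bound known to us is $O(2^n/n)$. It comes from covering the cube by Hamming spheres and spending two gates on each sphere. Aaronson et al. [1] left the same gap open for exact hyperplane covers of subsets of the cube. (Lower bounds for explicit functions are a separate problem; see [5, 19] for recent work.)

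A related question concerns the Vapnik–Chervonenkis (VC) dimension of circuits with $n$ inputs and $S$ first-level gates. Counting gives the upper bound $O(nS\log S)$ [4, 6]. Maass [11] showed that on Boolean inputs the VC dimension can exceed the number of weights by a logarithmic factor, provided that the depth is at least three. Sakurai [15] obtained the order $nS\log S$ in depth two, provided that the inputs are real. Neither result covers depth two with Boolean inputs, where the standard lower bound has order $nS$ [2, Chapter 6]. For real inputs, the known bounds differ by a constant factor.

We show that in both problems the counting bound is asymptotically exact.

### 1.2 Framework

Let $Q_n=\{-1,1\}^n$. Following [14], we identify a real function on $Q_n$ with a vector in $\mathcal{R}^{2^n}$. A Boolean function $f:Q_n\to\{-1,1\}$ is a *threshold function of* $f_1,\ldots,f_S$ if $f=\operatorname{sgn}(\sum_i w_if_i)$ for some real weights for which the sum never vanishes. A *halfspace* is a threshold function of $1,x_1,\ldots,x_n$.

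A *depth-two circuit of size* $S$ consists of $S$ halfspaces $g_1,\ldots,g_S$ and an output gate, which computes a threshold function of $g_1,\ldots,g_S,1,x_1,\ldots,x_n$. The least size of such a circuit for $f$ is denoted by $S(f)$. Our constructions never connect a variable directly to the output gate.

A set $X$ is *shattered* by circuits of size $S$ if every function $X\to\{-1,1\}$ is computed on $X$ by one of them. The *VC dimension* $V(n,S)$ is the largest size of a shattered subset of $Q_n$. When $X$ may be any subset of $\mathcal{R}^n$, we write $V_{\mathcal R}(n,S)$.

Let $\operatorname{aff}(D)$ denote the affine hull of $D$. A nonempty set $D\subseteq Q_n$ is a *flat* if

$$D=Q_n\cap\operatorname{aff}(D).$$

For $F\subseteq Q_n$, let $\kappa(F)$ be the least number of flats in a partition of $F$. Single points are flats, so $\kappa(F)$ is finite.

Logarithms are to base 2, and $H$ is the binary entropy function. A property holds for *almost all* functions if the fraction of $n$-variable functions having it tends to 1.

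### 1.3 Results

We begin with the known lower bound, in the form that we shall match.

**Proposition 1** Almost all $f$ satisfy $S(f)>2^n/(n+2)^2-1$.

**Proof:** By [14, Corollary 1], any $j$ Boolean functions on $Q_n$ have at most $(2^n+1)^j$ threshold functions. Apply this to every gate. Circuits of size $S$ then compute at most

$$(2^n+1)^{(n+1)S+(S+n+1)}\le 2^{(n+1)(n+2)(S+1)}$$

functions. If $S+1\le 2^n/(n+2)^2$, this is at most a fraction $2^{-2^n/(n+2)}$ of all functions. □

To meet this bound, a typical gate must account for $(1-o(1))n^2$ entries of the truth table. There are two obstacles. First, $n$ points in general position already determine a hyperplane, so a gate cannot be fitted to $n^2$ points one at a time. Second, the usual way to isolate a hyperplane [3] takes two parallel gates, and these carry the same information.

Section 2 removes the second obstacle. One gate per flat suffices, because the unwanted parts of all the gates can be confined to a common subspace of small dimension and cancelled together.

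Section 3 removes the first obstacle by using products of flats. It shows that, for large $n$, every $f$ satisfies

$$S(f)\le 18\cdot\frac{2^n}{n^2}.$$

Section 4 proves the main result: almost all $f$ satisfy

$$S(f)=\left(1+O\!\left(\frac1{\log n}\right)\right)\frac{2^n}{n^2}.$$

Section 5 applies the same cancellation to the VC dimension. When $S\to\infty$ and $\log S=o(n)$, both $V(n,S)$ and $V_{\mathcal R}(n,S)$ equal $(1+o(1))nS\log S$. We also determine the order of $V(n,S)$ for all $n$ and $S$.

Several ingredients are classical. Grouping the rows of a table by the patterns they contain goes back to Lupanov [9], and is used in Sakurai's construction [15]. The partition of the cube into spheres comes from the Hamming code. Lemma 5 is an affine form of a theorem of Odlyzko [13].

## 2 One Gate per Flat

We first collect some elementary properties of flats. Call a coordinate *private* to a point $x\in G$ if $x$ differs in that coordinate from every other point of $G$.

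**Lemma 1**

1. For every nonempty $G\subseteq Q_n$ there is an affine function $L_G$ with integer coefficients whose zeros in $Q_n$ are exactly $Q_n\cap\operatorname{aff}(G)$.
2. The Cartesian product of two flats is a flat.
3. An affine subspace of dimension $d$ contains at most $2^d$ points of $Q_n$.
4. If every point of a nonempty set $G\subseteq Q_n$ has a private coordinate, then $G$ is a flat.

**Proof:** (1) The hull is defined by integer affine equations $L_1=\cdots=L_j=0$. Take $L_G=\sum_i K^iL_i$ for a sufficiently large integer $K$.

(2) We have $\operatorname{aff}(G\times G')=\operatorname{aff}(G)\times\operatorname{aff}(G')$.

(3) Some $d$ coordinates determine a point of the subspace.

(4) Let $y=\sum_{x\in G}\lambda_xx$ lie in $Q_n$, where $\sum_x\lambda_x=1$. In the private coordinate of $x$, the point $y$ has value $\pm(2\lambda_x-1)$. Hence every $\lambda_x$ is 0 or 1, and so $y\in G$. □

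The indicator of a flat $D$ is therefore a combination of two halfspaces:

$$2\cdot\mathbf 1_D=\operatorname{sgn}(2L_D+1)-\operatorname{sgn}(2L_D-1).\tag{1}$$

The next theorem dispenses with one of them. Write $n=m+s$ with $m,s\ge1$, and split the input as $x=(y,z)\in Q_m\times Q_s$. The *slices* of $f$ are the sets

$$F_u=\{y\in Q_m: f(y,u)=1\},\qquad u\in Q_s.$$

**Theorem 1 [Cancellation]** Every Boolean function $f$ is a linear combination of the constant function and at most

$$2^m+\sum_{u\in Q_s}\kappa(F_u)$$

halfspaces. In particular, $S(f)$ is at most this number.

**Proof:** Partition each $F_u$ into $\kappa(F_u)$ flats. For each flat $D$ in the partition of $F_u$, define

$$g_{D,u}(y,z)=\operatorname{sgn}\big(2s\,L_D(y)+u^Tz-s+1\big).$$

The integer $u^Tz-s+1$ is odd. It equals 1 when $z=u$, and lies between $1-2s$ and $-1$ otherwise. Thus $g_{D,u}$ is a halfspace. It equals $\operatorname{sgn}L_D(y)$ when $y\notin D$, and it tests whether $z=u$ when $y\in D$. Consequently,

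$$g_{D,u}(y,z)=2\cdot\mathbf 1_{D\times\{u\}}(y,z)+h_D(y),\tag{2}$$

where $h_D=-1$ on $D$ and $h_D=\operatorname{sgn}L_D$ elsewhere.

The sets $D\times\{u\}$ partition $f^{-1}(1)$. Summing (2) over all of them gives

$$f(y,z)=\sum_{D,u}g_{D,u}(y,z)-h(y)$$

for some function $h$ of $y$ alone. For $v\in Q_m$, the halfspace $e_v(y)=\operatorname{sgn}(v^Ty-m+1)$ equals 1 only at $y=v$. Hence $h=\sum_v h(v)(1+e_v)/2$, which uses $2^m$ further halfspaces. □

Geometrically, the functions of $y$ form a subspace of dimension $2^m$ in $\mathcal{R}^{2^n}$. By (2), each gate is congruent modulo this subspace to a vector supported on one flat. Once $s\ge3\log n$, a spanning set for the whole subspace costs only $o(2^n/n^2)$ gates.

## 3 Arbitrary Functions

It remains to bound $\kappa$. The first step finds flats inside any large set. Let

$$B(p,k)=\sum_{i<k}\binom pi.$$

The Sauer–Shelah lemma [16, 17] states that if $A\subseteq Q_p$ and $|A|>B(p,k)$, then on some $k$ coordinates the points of $A$ exhibit all $2^k$ patterns.

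**Lemma 2** Let $1\le k\le p$. Every $A\subseteq Q_p$ can be partitioned into flats of exactly $k$ points and at most $B(p,k)$ single points.

**Proof:** Suppose that more than $B(p,k)$ points remain. Take a set $I$ of $k$ coordinates on which they exhibit all patterns. For each $i\in I$, choose a remaining point that is $-1$ at $i$ and $+1$ on the rest of $I$. These $k$ points have private coordinates, so they form a flat. Remove them and repeat. □

For $F\subseteq Q_p\times Q_t$ and $a\in Q_p$, the set $\{b:(a,b)\in F\}$ is called *row* $a$ of $F$.

**Lemma 3** Let $\mathcal D$ be a family of flats in $Q_t$, and let $1\le k\le p$. Suppose that every row of $F\subseteq Q_p\times Q_t$ can be partitioned into at most $K$ members of $\mathcal D$. Then $F$ can be partitioned into at most

$$\frac{2^pK}{k}+|\mathcal D|\,B(p,k)$$

flats $G\times D$, where $D\in\mathcal D$ and $|G|\in\{1,k\}$.

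**Proof:** Fix a partition of each row, and let $A_D$ be the set of rows whose partition uses $D$. Then

$$F=\bigsqcup_{D\in\mathcal D}A_D\times D,\qquad\sum_{D\in\mathcal D}|A_D|\le2^pK.\tag{3}$$

Apply Lemma 2 to each $A_D$, and use Lemma 1(2). □

We apply Lemma 3 twice. The first application produces a family of at most $2^\ell$ flats, each of which accounts on average for about $\ell$ entries of a table. The point is that these flats involve far fewer than $\ell$ variables.

**Lemma 4** Let $m$ be sufficiently large, and let $m/3\le\ell\le m$. There are an integer $t\le5m^{2/3}$ and a family $\mathcal D$ of at most $2^\ell$ flats in $Q_t$ such that every subset of $Q_t$ can be partitioned into at most

$$K=\big(1+O(m^{-1/6})\big)\frac{2^t}{\ell}$$

members of $\mathcal D$.

**Proof:** Let $q$ be a power of 2 with $m^{2/3}\le q<2m^{2/3}$. Put

$$r=q+\lceil\sqrt m\,\rceil,\qquad t=r+q,\qquad k=\lfloor\ell/r\rfloor-2.$$

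A *sphere* in $Q_q$ is the set of $q$ neighbors of a point, called its center. Index the coordinates of $Q_q$ by the vectors of $GF(2)^{\log q}$. Define the *syndrome* of a point as the sum of the indices at which it equals $-1$. Every point has exactly one neighbor of syndrome zero, obtained by flipping the coordinate indexed by its syndrome. The spheres whose centers have syndrome zero therefore partition $Q_q$, and there are $2^q/q$ of them.

Let $\mathcal D_0$ consist of the nonempty subsets of these spheres. They are flats by Lemma 1(4), and $|\mathcal D_0|\le4^q/q$. Every subset of $Q_q$ can be partitioned into at most $2^q/q$ members of $\mathcal D_0$.

Let $\mathcal D$ consist of all flats $G\times D\subseteq Q_r\times Q_q$ with $D\in\mathcal D_0$ and $|G|\in\{1,k\}$. Each such $G$ can be listed as a sequence of $k$ points, so

$$|\mathcal D|\le2^{rk}4^q\le2^{r(k+2)}\le2^\ell.$$

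By Lemma 3, every subset of $Q_t$ can be partitioned into at most

$$\frac{2^t}{qk}+\frac{4^q}{q}B(r,k)=\frac{2^t}{qk}\Big(1+kB(r,k)2^{q-r}\Big)$$

members of $\mathcal D$. Since $k\le m^{1/3}$, we have $kB(r,k)\le k(r+1)^k=2^{O(m^{1/3}\log m)}$, whereas $2^{q-r}\le2^{-\sqrt m}$. The last factor is thus at most $1+1/m$. Finally,

$$qk\ge\frac qr\,\ell-3q=\big(1-O(m^{-1/6})\big)\ell.$$

□

**Theorem 2** Every $F\subseteq Q_m$ satisfies

$$\kappa(F)\le(17.5+o(1))\frac{2^m}{m^2}.\tag{4}$$

Consequently, for all sufficiently large $n$, every $n$-variable Boolean function satisfies $S(f)\le18\cdot2^n/n^2$.

**Proof:** Take $t$, $\mathcal D$, and $K$ from Lemma 4 with $\ell=0.4m$. Apply Lemma 3 with $p=m-t$ and $k=\lfloor p/7\rfloor$. Its first term is

$$\frac{2^pK}{k}=(1+o(1))\frac{2^m}{(0.4m)(m/7)}=(17.5+o(1))\frac{2^m}{m^2}.$$

Since $H(1/7)<0.592$, its second term is at most $2^{0.4m}2^{H(1/7)p}\le2^{0.992m}$. This proves (4).

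Now apply Theorem 1 with $s=\lceil n/\log n\rceil$ and $m=n-s$. We obtain

$$S(f)\le2^m+2^s(17.5+o(1))\frac{2^m}{m^2}=(17.5+o(1))\frac{2^n}{n^2}.$$

□

## 4 Almost All Functions

The constant in (4) arises because the sets $A_D$ in (3) are arbitrary. When they are random, we can take both $\ell$ and $k$ close to $m$. We need the following form of Odlyzko's theorem [13], which we prove by his method.

**Lemma 5** Let $p$ be sufficiently large, and let $1\le k\le p-10p/\log p$. A uniformly random $k$-element subset of $Q_p$ is a flat with probability at least $1-2^{-p/6}$.

**Proof:** Choose $x_1,\ldots,x_k\in Q_p$ independently and uniformly. Suppose that their hull contains a point $y\in Q_p$ different from all of them. Take a minimal set $J$ of indices such that

$$y=\sum_{i\in J}\lambda_ix_i,\qquad\sum_{i\in J}\lambda_i=1.$$

The points indexed by $J$ are affinely independent, and every $\lambda_i$ is nonzero. By Lemma 1(3), $j=|J|$ is at least 3.

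Let $\xi_1,\ldots,\xi_p\in\{-1,1\}^j$ be the columns of the matrix whose rows are these points. By affine independence, some $j-1$ columns, together with the all-ones vector, form a basis of $\mathcal{R}^j$. Those columns and the corresponding entries of $y$ determine $\lambda$.

Fix $J$, the positions of the $j-1$ columns, and the corresponding entries of $y$. Condition on the values of these columns. We need only consider values that give a basis and a vector $\lambda$ with no zero entry. Each remaining column must then satisfy $\lambda^T\xi=\pm1$.

The Littlewood–Offord inequality of Erdős [7] states that, for such a $\lambda$, the sum $\lambda^T\xi$ takes any given value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}$. Thus each remaining column meets the requirement, independently, with probability at most

$$\rho_j=\min\{3/4,\;2/\sqrt j\}.$$

The probability that some $y$ exists is therefore at most

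$$\sum_{j=3}^k\binom kj\binom p{j-1}2^{j-1}\rho_j^{\,p-j+1}.$$

A term with $j\le p/100$ is at most

$$2^{(2H(0.01)+0.01)p}(3/4)^{0.99p}\le2^{-p/5}.$$

A term with $j>p/100$ is at most

$$8^p\,(20/\sqrt p)^{10p/\log p}=2^{-2p+o(p)}.$$

Hence the sum is at most $p2^{-p/5}$. The $k$ points are distinct with probability at least $1/2$, and conditioning on this event gives a uniform $k$-element subset. The lemma follows because $2p2^{-p/5}\le2^{-p/6}$ for large $p$. □

**Theorem 3 [Asymptotic Size]** Almost all $n$-variable Boolean functions satisfy

$$S(f)=\left(1+O\!\left(\frac1{\log n}\right)\right)\frac{2^n}{n^2}.$$

**Proof:** Proposition 1 gives the lower bound. For the upper bound, we first estimate $\kappa(F)$ for a uniformly random $F\subseteq Q_m$.

Take $t$, $\mathcal D$, and $K$ from Lemma 4 with $\ell=m-\sqrt m$. Put $p=m-t$ and $k=\lfloor p-10p/\log p\rfloor$. For every subset of $Q_t$, fix in advance one partition into at most $K$ members of $\mathcal D$. Use these partitions for the rows of $F$, and define $A_D$ as in (3).

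The rows of $F$ are independent and identically distributed. Hence, for each fixed $D$, the set $A_D$ conditioned on its size is uniform among the subsets of $Q_p$ of that size. Order $A_D$ at random and cut it into groups of $k$ points, leaving fewer than $k$ single points. Each group is a uniform $k$-element subset of $Q_p$. Keep the groups that are flats, and break the others into single points. By Lemma 5,

$$\mathbf E\,\kappa(A_D)\le\Big(\frac1k+2^{-p/6}\Big)\mathbf E|A_D|+k.$$

Now sum over $D$, using (3) and Lemma 1(2). No independence between different sets $A_D$ is needed. We get

$$\mathbf E\,\kappa(F)\le\Big(\frac1k+2^{-p/6}\Big)2^pK+k2^\ell=\left(1+O\!\left(\frac1{\log m}\right)\right)\frac{2^m}{m^2}.\tag{5}$$

Let $f$ be uniformly random, and put $s=\lceil n/\log n\rceil$ and $m=n-s$. The $2^s$ slices of $f$ are independent uniform subsets of $Q_m$. By (4), each variable $m^22^{-m}\kappa(F_u)$ lies in $[0,18]$. By Chebyshev's inequality, their average exceeds its expectation by more than $1/\log n$ with probability at most $(18\log n)^2/2^s$, which tends to 0. Together with (5), this shows that almost all $f$ satisfy

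$$\sum_u\kappa(F_u)\le\left(1+O\!\left(\frac1{\log n}\right)\right)\frac{2^n}{n^2}.\tag{6}$$

Since $2^m\le2^n/n^3$ for large $n$, Theorem 1 completes the proof. □

The construction gives more than a sign representation. In the geometric language of [14], a circuit for $f$ only requires the span of the output gate's inputs to meet the interior of $f$'s orthant. Here the span contains $f$ itself. For almost all functions, then, an exact linear combination of halfspaces is asymptotically as economical as a threshold of halfspaces.

### 4.1 Exact Hyperplane Covers

For $F\subseteq Q_n$, let $\operatorname{ec}(F)$ be the least number of hyperplanes whose union meets $Q_n$ in exactly $F$. The maximum of $\operatorname{ec}(F)$ was placed between the orders $2^n/n^2$ and $2^n/n$ in [1].

**Corollary 1** The maximum of $\operatorname{ec}(F)$ over $F\subseteq Q_n$ is $\Theta(2^n/n^2)$. Almost all $F$ satisfy $\operatorname{ec}(F)=(1+o(1))2^n/n^2$.

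**Proof:** Two hyperplanes cover $Q_n$. For any other $F$, Lemma 1(1) gives $\operatorname{ec}(F)\le\kappa(F)$. Also, $\kappa(F)\le\sum_u\kappa(F_u)$. The upper bounds follow from (4) and (6).

A nonempty intersection of $Q_n$ with a hyperplane is determined by at most $n$ of its points. There are thus at most $2^{n^2}$ such intersections, and at most $2^{(n^2+1)j}$ sets have $\operatorname{ec}(F)\le j$. Taking $j=\lfloor(1-1/n)2^n/(n^2+1)\rfloor$ gives the lower bounds. □

## 5 On the VC Dimension

We now fix the size $S$ and choose the domain. The constant 1 can then be attained for every function on that domain.

**Theorem 4 [Capacity]** If $S\to\infty$ and $\log S=o(n)$, then

$$V(n,S)=(1+o(1))\,nS\log S\qquad\text{and}\qquad V_{\mathcal R}(n,S)=(1+o(1))\,nS\log S.$$

Sakurai's construction uses real points in general position. The next lemma provides a substitute that is available in the cube. Given $A\subseteq Q_p$, call a nonempty set $G\subseteq A$ *closed* if $A\cap\operatorname{aff}(G)=G$.

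**Lemma 6** Let $d<k$. Suppose that the hull of any $k$ or fewer points of $A$ contains at most $d$ further points of $A$. Then every $C\subseteq A$ can be partitioned into at most

$$\frac{|C|}{k-d}+2d+1$$

closed sets.

**Proof:** Among the remaining points of $C$, choose an affinely independent set $I$, as large as possible subject to $|I|\le k$. Each further point of $A$ in $\operatorname{aff}(I)$ has a unique expression as an affine combination of $I$. For each such point, mark one member of $I$ whose coefficient is nonzero. The set $G$ of unmarked members is closed or empty, and $|G|\ge|I|-d$.

If $|I|=k$, remove $G$ and repeat. This happens at most $|C|/(k-d)$ times. If $|I|<k$, then all remaining points lie in $\operatorname{aff}(I)$, so there are at most $|I|+d$ of them. Remove $G$, and take the at most $2d$ others as single points. □

**Proof of Theorem 4:** Since $V\le V_{\mathcal R}$, it suffices to bound $V_{\mathcal R}$ from above and $V$ from below.

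*Upper bound.* This is the standard count [4, 6]. A gate with $j$ weights computes at most $(eM/j)^j$ functions on $M\ge j$ points. Hence, if $M\ge S+n+1$ points are shattered,

$$2^M\le\Big(\frac{eM}{n+1}\Big)^{(n+2)(S+1)}.$$

With $\mu=M/(n+1)$, this reads

$$\mu\le\frac{n+2}{n+1}(S+1)\log(e\mu).\tag{7}$$

Therefore $\mu\le(1+o(1))S\log S$.

*Parameters.* For the lower bound, fix $0<\epsilon<1/2$ and write $\sigma=\log S$. Define

$$s=\lceil2\log\sigma\rceil,\qquad T=\lfloor(1-\epsilon)S/2^s\rfloor,\qquad\ell=\lfloor\log(T/\sigma^2)\rfloor,$$

$$p=n-\ell-s,\qquad k=\lfloor(1-\epsilon)p\rfloor,\qquad d=\lceil2\sigma/\epsilon\rceil,\qquad R=T(k-d).$$

Then $\ell\sim\sigma$, $p\sim n$, $d=o(n)$, and $k\le R\le Sn=2^{o(n)}$.

*The domain.* Choose $R$ points of $Q_p$ independently and uniformly. They are distinct with probability $1-o(1)$. The number of ways to select at most $k$ of them is at most $(eR/k)^k\le(3T)^k\le2^{\sigma p}$. By Lemma 1(3), the hull of a fixed selection contains more than $d$ of the other points with probability at most

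$$(R2^{k-p})^{d+1}\le2^{-\epsilon p(d+1)/2}\le2^{-\sigma p-\epsilon p/2}.$$

So some set $A\subseteq Q_p$ of $R$ points satisfies the hypothesis of Lemma 6.

Let $c^{(j)}\in Q_\ell$ be the point whose only $-1$ is in coordinate $j$. Put

$$X=A\times\{c^{(1)},\ldots,c^{(\ell)}\}\times Q_s\subseteq Q_n.$$

Then $|X|=R\ell2^s\sim(1-\epsilon)^2nS\sigma$. We show that $X$ is shattered.

*The main gates.* Let $f:X\to\{-1,1\}$ be arbitrary. For each $u\in Q_s$, divide $A$ into at most $2^\ell$ classes according to the pattern

$$P=\{j:f(a,c^{(j)},u)=1\}.$$

Partition each class into closed sets by Lemma 6. Over all $u$, the number of closed sets obtained is at most

$$2^s\big(T+2^\ell(2d+1)\big)\le2^sT\Big(1+\frac{2d+1}{\sigma^2}\Big)\le(1-\epsilon+o(1))S.\tag{8}$$

For a closed set $G$ belonging to the value $u$ and the pattern $P$, use the halfspace

$$g(a,c,z)=\operatorname{sgn}\big((2s+2)L_G(a)+\phi(c,z)\big),$$

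where

$$\phi(c,z)=\sum_{j\in P}(1-c_j)+u^Tz-s-1.$$

The integer $\phi$ is odd, and $|\phi|\le2s+1$ on $X$. Moreover, $\phi(c^{(j)},z)$ is positive exactly when $j\in P$ and $z=u$. As in (2), we have on $X$

$$g(a,c^{(j)},z)=2\cdot\mathbf 1[a\in G,\ j\in P,\ z=u]+h_G(a),$$

where $h_G$ takes the values $\pm1$. The sets appearing in these indicators partition $f^{-1}(1)$. Summing over all the gates therefore gives

$$f=\sum g-h(a)\quad\text{on }X,$$

where $h$ is an integer-valued function on $A$ with $|h|\le S$.

*The cancellation.* Write $h+S$ in binary. This expresses it as a linear combination of the indicators of at most $\sigma+2$ subsets of $A$. By Lemma 6, each subset splits into at most $T+2d+1$ closed sets. On $A$, the indicator of a closed set is a combination of two halfspaces, as in (1). Thus $h$ requires at most

$$2(\sigma+2)(T+2d+1)=o(S)$$

further gates. By (8), the total is eventually at most $S$.

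Hence $V(n,S)\ge((1-\epsilon)^2-o(1))\,nS\log S$. Since $\epsilon$ is arbitrary, the theorem follows. □

Theorems 2 and 4 together cover every circuit size.

**Corollary 2** Uniformly for $n\ge1$ and $S\ge2$,

$$V(n,S)=\Theta\big(\min\{2^n,\;nS\log S\}\big).$$

**Proof:** The upper bound follows from (7). For the lower bound we may assume that $n$ is large. Theorem 4 yields constants $S_0$ and $0<\gamma<1$ such that $V(n,S)\ge\frac12nS\log S$ whenever $S_0\le S\le2^{\gamma n}$. For $S<S_0$, it is enough that a single halfspace shatters $n+1$ points.

For $S>2^{\gamma n}$, let $m$ be the largest integer with $m\le n$ and $18\cdot2^m/m^2\le S$. Then $m\ge\lfloor\gamma n\rfloor$, and by Theorem 2 an $m$-dimensional subcube is shattered. If $m=n$ we are done. Otherwise $S<18\cdot2^{m+1}/(m+1)^2$. This gives $\log S\le n$ and $2^m=\Omega(Sn^2)$, hence $2^m=\Omega(nS\log S)$. □

**Comments:**

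1. Exponentially large first-level weights are necessary in Theorems 2 and 3. If these weights are integers bounded in magnitude by $W\ge2$, there are at most $(2W+1)^{n+1}$ possible first-level gates. The count in Proposition 1 then shows that almost all functions need $\Omega(2^n/(n\log W))$ gates. Polynomially bounded first-level weights therefore cost a factor $\Omega(n/\log n)$.

2. Restricting the output weights costs at most a factor 2 in these bounds. Using (1) in place of Theorem 1 gives a circuit of size $2\kappa(f^{-1}(1))$ whose output weights are all $\pm1$. We do not know whether this factor is necessary.

3. We have not determined the constant for the hardest function. Our bounds place $\max_fS(f)$ between $(1-o(1))2^n/n^2$ and $18\cdot2^n/n^2$. The difficulty is that, for a particular $f$, the sets $A_D$ in (3) may lie in affine subspaces of small dimension, and Lemma 5 does not apply to them.
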